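# The Transient Phase of Douglas-Rachford for Linear Programming: a Scaling Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

On a random linear program with $n$ variables and $m$ constraints, Douglas-Rachford splitting (DRS) eventually needs of the order of $m(n-m)$ iterations to halve its error. We determine what the algorithm does before this slow phase, when $m$ is proportional to $n$. From any starting point of size comparable to the solution, the iterates collapse in polylogarithmic time onto the plane spanned by the primal and dual solutions. They then follow an explicit planar differential equation with three random coefficients, whose joint limit law we identify. Consequently, any fixed relative accuracy takes of the order of $\sqrt{m(n-m)}$ iterations, without restarts or acceleration. The transient phase has a linear rate of its own, which depends on the step size. At the best step size, the decay rate multiplied by $\sqrt{m(n-m)}$ converges to a standard exponential random variable.

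## 1. Introduction

Let $L\subset\mathbb R^n$ be a subspace of codimension $m$, and let $\hat x\in L^\perp$ and $\hat s\in L$. These data define a dual pair of *linear programs* (LPs)

$$\text{minimise }\langle \hat s,x\rangle\quad\text{s.t. } x\in(\hat x+L)\cap\mathbb R^n_+, \tag{LP}$$

$$\text{minimise }\langle \hat x,s\rangle\quad\text{s.t. } s\in(\hat s+L^\perp)\cap\mathbb R^n_+. \tag{LP-D}$$

Write $z_\pm=\max(\pm z,0)$, and $\Pi_L$ for the orthogonal projection onto $L$. Douglas-Rachford splitting (Lions & Mercier, 1979) with step size $\rho>0$ is the iteration $z^{k+1}=Tz^k$, where

$$Tz=z-\Pi_{L^\perp}z_++\Pi_Lz_-+\hat x-\rho\hat s. \tag{1}$$

When the programs have unique solutions $x^*$ and $s^*$, the iterates converge to $z^*=x^*-\rho s^*$.

Faust & Fawzi (2022) studied (1) on random instances. They proved that the local linear rate $r$ typically satisfies $1-r^2\asymp 1/(m(n-m))$. They also observed that the slow linear phase is preceded by a faster transient, which their theorem does not describe. Does this transient have a law of its own? Linearising at $z^*$ cannot answer the question, because during the transient the iterates need not have the sign pattern of $z^*$.

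### 1.1. Contributions

We use the random model of Faust & Fawzi (2022). The subspace $L$ is Haar distributed. Given $L$, the vectors $\hat x\in L^\perp$ and $\hat s\in L$ are independent uniform unit vectors. Other lengths can be absorbed into $\rho$ by homogeneity. Let $E$ be the event that both programs have unique solutions. Put $d=n-m$ and $\alpha=m/d$. **Throughout, $n\to\infty$ and $\alpha$ tends to a limit in $(0,\infty)$.**

On $E$, define

$$X=\|x^*\|,\qquad S=\|s^*\|,\qquad v=\langle\hat s,x^*\rangle,\qquad \lambda=\sqrt\alpha\,S/X .$$

For $a,b>0$ let

$$F(a,b)=\frac{\lambda b}{2a}(1-a)^2-\frac{a}{2\lambda b}(1-b)^2-v(1-a)(1-b),$$

and consider the descent-ascent system

$$\dot a=-\frac{\rho n}{X^2}\,\partial_aF(a,b),\qquad \dot b=\frac{n}{\rho S^2}\,\partial_bF(a,b). \tag{2}$$

It has a unique solution from each point of $[0,\infty)^2$, including the origin (Lemma 2.2). We embed the plane in $\mathbb R^n$ by $\iota(a,b)=ax^*-\rho bs^*$, so that $z^*=\iota(1,1)$.

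**Theorem 1.1.** *Fix $C\ge1$. Statements (i) and (ii) hold in probability conditional on $E$, uniformly over $\rho\in[1/C,C]$ and over the indicated starting points.*

*(i) Let $y(t)=(a(t),b(t))$ solve (2) with $y(0)\in[0,C]^2$, and let $z^0=\iota(y(0))$; for example $z^0=0$. Then*

$$\sup_{k\ge0}\frac{\|z^k-\iota(y(k/n))\|}{\|z^*\|}\to0 .$$

*(ii) For every $z^0$ with $\|z^0\|\le C\|z^*\|$, the iterate with index $k_0=\lceil\log^6n\rceil$ is within $o(\|z^*\|)$ of the quadrant $\iota([0,\infty)^2)$.*

*(iii) Conditional on $E$,*

$$\Big(\frac X{\sqrt d},\ \frac S{\sqrt m},\ v\Big)\Rightarrow\Big(\frac1{U_1\cos\Theta},\ \frac1{U_2\cos\Theta},\ \tan\Theta\Big),$$

*where $U_1,U_2,\Theta$ are independent, each $U_i$ has density $ue^{-u^2/2}$ on $(0,\infty)$, and $\Theta$ is uniform on $(-\pi/2,\pi/2)$.*

Since $T$ is nonexpansive, (i) also describes each run in (ii) from iteration $k_0$ onwards.

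For $\epsilon\in(0,1)$, let $k_\epsilon(\rho)$ be the least $k$ such that $\|T^kz-z^*\|\le\epsilon\|z^*\|$ whenever $\|z-z^*\|\le\|z^*\|$. Define

$$\Gamma(\rho)=\frac{\cosh\chi-\operatorname{Re}\sqrt{\sinh^2\chi-v^2}}{XS},\qquad\text{where } e^\chi=\frac{\rho\lambda S}{X}.$$

**Theorem 1.2.** *Conditional on $E$, the following hold.*

*(i) For fixed $\epsilon$ and $\rho$, the ratio $k_\epsilon(\rho)/\sqrt{m(n-m)}$ converges in distribution to a random variable in $(0,\infty)$. The same is true of the iteration count from $z^0=0$.*

*(ii) For all $C\ge1$ and $\delta>0$,*

$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\ \mathbb P\Big(\sup_{\rho\in[1/C,C]}\Big|\frac{\Gamma(\rho)\,k_\epsilon(\rho)}{\log(1/\epsilon)}-1\Big|>\delta\ \Big|\ E\Big)=0 .$$

*(iii) The rate $\Gamma$ is maximised at $\rho=\frac{X}{\lambda S}\big(\sqrt{1+v^2}\pm v\big)$, and*

$$\sqrt{m(n-m)}\ \max_\rho\Gamma(\rho)\Rightarrow\mathrm{Exp}(1).$$

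*Remark 1.3.* DRS needs of the order of $m(n-m)$ iterations to halve an infinitesimal ball around $z^*$. By Theorem 1.2, it halves the ball of radius $\|z^*\|$ in the square root of that time. Moreover, $\Gamma$ depends on the step size, whereas $r$ does not.

The proof produces, near each point $\iota(a,b)$, a point whose DRS step we can compute. It solves an auxiliary LP in which the components of $x$ along $x^*$ and of $s$ along $s^*$ are prescribed. We need the value of this LP to within $o(1)$, although $XS$ is of order $n$. We reach this precision by conditioning on the solution and applying Gaussian comparison only to deviations from it.

### 1.2. Related work

Local linear convergence of DRS for LPs goes back to Boley (2013). The rate is described by angles between subspaces (Bauschke et al., 2014; Liang et al., 2017). Our starting point is its probabilistic analysis by Faust & Fawzi (2022), from which we take the formulation, the model and the decomposition of $E$ by bases.

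For the primal-dual hybrid gradient method, Lu & Yang (2023) bound the identification phase in terms of the instance. Díaz et al. (2026) treat identification for degenerate problems. For the restarted method on a different, planted model of random LPs, Xiong (2025) proves that $\tilde O(n^{2.5})$ iterations identify the basis in the Gaussian case. These results give upper bounds, whereas Theorem 1.1 determines the trajectory to leading order.

Differential equations for the equivalent ADMM algorithm were derived by França et al. (2018) in the limit of a large penalty parameter. Kang & Yang (2026) study local second-order limit dynamics for semidefinite programs. Our limit is in the dimension, and is not local. In this respect it is closer to the effective dynamics of stochastic gradient descent (Ben Arous et al., 2022), although DRS reuses the same random data at every step.

The comparison inequality we use is due to Gordon (1985). Combining it with duality to get matching bounds is an idea of Stojnic (2013), developed by Thrampoulidis et al. (2014). The passage from individual DRS steps to trajectories follows nonlinear semigroup theory (Crandall & Liggett, 1971; Brezis & Pazy, 1972).

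### 1.3. Organisation

Section 2 collects the tools. Section 3 analyses the auxiliary programs and proves Theorem 1.1. Section 4 proves Theorem 1.2 and shows that a short initial part of the run already determines the solution approximately. Supporting proofs are in Appendix A.

## 2. Preliminaries

### 2.1. Linear Programming

If (LP) and (LP-D) are both feasible, they have optimal solutions. Any two such solutions $x,s$ have disjoint supports, and the two optimal values sum to zero. In particular $\langle\hat x,s^*\rangle=-v$. By Farkas' lemma, (LP-D) is feasible if $\langle\hat s,u\rangle\ge0$ for all $u\in L\cap\mathbb R^n_+$.

For $B\subset\{1,\dots,n\}$ of size $m$, with complement $N$, let $\Psi_B=\Pi_{L^\perp}\Pi_{\mathbb R^B}+\Pi_L\Pi_{\mathbb R^N}$. Let $E_B$ be the event that $\Psi_B$ is invertible and that $\Psi_B^{-1}(\hat x-\hat s)$ is positive on $B$ and negative on $N$. By Lemma 3.4 of Faust & Fawzi (2022), $E$ is the disjoint union of the events $E_B$, and on $E_B$ this vector equals $x^*-s^*$.

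An instance in $E$ is determined by $(L,x^*,s^*)$, since $\hat x=\Pi_{L^\perp}x^*$ and $\hat s=\Pi_Ls^*$. Exchanging the primal and the dual preserves the random model, and replaces $(m,\lambda,v)$ by $(d,1/\lambda,-v)$. We refer to this as *symmetry*.

### 2.2. DRS and its Resolvent

The operator $T$ is firmly nonexpansive (Lions & Mercier, 1979). Hence the residuals $\|z^k-Tz^k\|$ are nonincreasing and their squares sum to at most $\|z^0-z^*\|^2$. This gives

$$\|z^k-Tz^k\|\le\|z^0-z^*\|/\sqrt{k+1}. \tag{3}$$

For $H>0$, the resolvent $J_H=(\mathrm{Id}+H(\mathrm{Id}-T))^{-1}$ is everywhere defined and nonexpansive. We use the following estimate of Crandall-Liggett type.

**Lemma 2.1.** *For all $w\in\mathbb R^n$ and integers $j,k\ge0$,*

$$\|J_H^jw-T^kw\|^2\le\big((k-jH)^2+jH(1+H)\big)\,\|w-Tw\|^2 .$$

*Proof.* See Appendix A. □

### 2.3. The Planar System

Put $\xi=X/\sqrt n$ and $\zeta=S/\sqrt n$. Write (2) as $\dot y=f(y)$. The field $f$ depends only on $\vartheta=(\alpha,\rho,\xi,\zeta,v)\in(0,\infty)^4\times\mathbb R$. We give the plane the norm $|(a,b)|^2=\xi^2a^2+\rho^2\zeta^2b^2$, so that $\|\iota(y)\|=\sqrt n\,|y|$. Let $\mathbf 1=(1,1)$.

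**Lemma 2.2.** *From each $y(0)\in[0,\infty)^2$ there is a unique continuous curve which lies in $(0,\infty)^2$ and solves (2) for $t>0$. The flow is nonexpansive, and is jointly continuous in $(y(0),t,\vartheta)$. If $y(0)\ne\mathbf 1$, then $|y(t)-\mathbf 1|$ decreases strictly to $0$.*

*Proof.* See Appendix A. □

### 2.4. Gaussian Comparison

We need Gordon's inequality in the following form.

**Lemma 2.3.** *Let $w_i\in\mathbb R^{n_1}$, $e_i\in\mathbb R^{n_2}$ and $\psi_i\in\mathbb R$ depend continuously on an index $i$ in a compact metric space. Let $G\in\mathbb R^{n_2\times n_1}$, $g\in\mathbb R^{n_1}$ and $h\in\mathbb R^{n_2}$ be independent standard Gaussians. Then*

$$\mathbb P\Big(\min_i\big(\|Gw_i-e_i\|+\psi_i\big)<0\Big)\le2\,\mathbb P\Big(\min_i\big(\big\|\|w_i\|h-e_i\big\|-\langle g,w_i\rangle+\psi_i\big)\le0\Big).$$

*Proof.* See Appendix A. □

## 3. Probabilistic Analysis

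From now on, $\mathbb P$ denotes probability conditional on $E$.

### 3.1. Conditioning on the solution

Let $W=\{x^*,s^*\}^\perp$. We regard $O(W)$ as the group of orthogonal maps of $\mathbb R^n$ fixing $x^*$ and $s^*$. Let $\mathbb Q$ be the law of $(OL,x^*,s^*)$, where the instance is drawn from $\mathbb P$ and then $O$ is drawn from Haar measure on $O(W)$. This rotation does not change $(X,S,v)$.

Although $E$ can be exponentially unlikely, passing from $\mathbb P$ to $\mathbb Q$ costs only a square root and a factor of $n$.

**Lemma 3.1.** *Every event $\mathcal A$ satisfies $\mathbb P(\mathcal A)\le n\sqrt{\mathbb Q(\mathcal A)}$. Under either law, given $B$ and $(X,S,v)$, the solutions are distributed as*

$$x_i^*=X\frac{|\gamma_i|}{\|\gamma_B\|}\quad(i\in B),\qquad s_i^*=S\frac{|\gamma_i|}{\|\gamma_N\|}\quad(i\in N), \tag{4}$$

*where $\gamma\in\mathbb R^n$ is standard Gaussian.*

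*Proof.* We may take $\hat x-\hat s$ to be standard Gaussian and normalise afterwards, since normalising commutes with rotations. Fix $B$ and, for the moment, do not condition on $E$. The pair $(L,z)$ with $z=\Psi_B^{-1}(\hat x-\hat s)$ has density proportional to

$$\Delta(L)\exp\big(-\tfrac12\|\Pi_{L^\perp}z_B\|^2-\tfrac12\|\Pi_Lz_N\|^2\big),\qquad\Delta(L)=|\det\Psi_B|, \tag{5}$$

with respect to the product of Haar and Lebesgue measure. This density and the normalised scalars $(X,S,v)$ are invariant under the action of $O(\mathbb R^B)\times O(\mathbb R^N)$ on $(L,z)$. So the directions of $z_B$ and $z_N$ are uniform, independent, and independent of the scalars. The event $E_B$ restricts only the signs of these directions. This proves (4), and shows that conditioning on $E_B$ does not change the law of the scalars.

For subspaces of equal dimension, let $\cos(V,V')$ be the product of the cosines of their principal angles. Complementary minors of an orthogonal matrix have equal modulus, so $\Delta(L)=\cos^2(L^\perp,\mathbb R^B)$.

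Choose an orthonormal basis of $\mathbb R^B$ starting with $x^*/X$, and one of $L^\perp$ whose last $m-1$ vectors are orthogonal to $x^*$. Expanding the determinant of their inner products gives

$$\Delta(OL)=\mathrm{const}\cdot\cos^2(OV,\ \mathbb R^B\cap W),\qquad V=\Pi_W(L^\perp\cap x^{*\perp}),$$

where the constant does not depend on $O\in O(W)$. Both subspaces on the right have dimension $m-1$, and $\dim W=n-2$.

For Haar $O$, the squared cosine has Wilks' distribution: it is a product of independent $\mathrm{Beta}(\frac j2,\frac{d-1}2)$ variables, $1\le j\le m-1$ (Anderson, 2003, §8.4). The second moment of the $j$th factor is at most $(j+2)/j$ times its squared mean. Therefore

$$\mathbb E_O\Delta(OL)^2\le\tfrac{m(m+1)}2\,\big(\mathbb E_O\Delta(OL)\big)^2\le n^2\big(\mathbb E_O\Delta(OL)\big)^2 .$$

The exponential factor in (5) is invariant under $L\mapsto OL$. Hence $d\mathbb P/d\mathbb Q=\Delta(L)/\mathbb E_O\Delta(OL)$, and the Cauchy-Schwarz inequality finishes the proof. □

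**Lemma 3.2.** *Theorem 1.1(iii) holds. In particular, $(\xi,\zeta,v)$ is tight in $(0,\infty)^2\times\mathbb R$.*

*Proof.* See Appendix A. □

We may therefore fix a compact set $\mathcal K\subset(0,\infty)^2\times\mathbb R$ and work on the event $(\xi,\zeta,v)\in\mathcal K$. A statement holds *typically* if the probability that it fails on this event tends to zero. Constants $c,C>0$ may change from line to line. They may depend on $\mathcal K$, on the limit of $\alpha$, and on any numbers declared fixed.

### 3.2. Sliced programs

Define the orthogonal complements

$$\tilde L=(L\cap x^{*\perp})+\mathbb Rs^*,\qquad\tilde L^\perp=(L^\perp\cap s^{*\perp})+\mathbb Rx^* .$$

For $X,S>1$ they have dimensions $d$ and $m$.

**Lemma 3.3.** *For large $n$, there are unique $p\in\tilde L^\perp\cap W$, $q\in\tilde L\cap W$ and $\mu_0,\nu_0\in\mathbb R$ such that*

$$x^*-p\in L+\mu_0s^*,\qquad s^*-q\in L^\perp+\nu_0x^* .$$

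*Uniformly on $\mathcal K$, we have $\|p\|,\|q\|=1+o(1)$, $\ \mu_0S^2=-v+o(1)$ and $\nu_0X^2=v+o(1)$.*

*Proof.* See Appendix A. □

The *sliced programs* at $(a,b)$ are (LP) and (LP-D) with data

$$\tilde L,\qquad x_a=ax^*+(1-a)p,\qquad s_b=bs^*+(1-b)q$$

in place of $L,\hat x,\hat s$. The sliced primal prescribes $\langle x,x^*\rangle=aX^2$, and relaxes the original constraint to $x\in x^*+L+\mathbb Rs^*$. We will show that its value is close to

$$\Phi(a,b)=\frac{\lambda b}{2a}(1-a)^2-\frac a{2\lambda b}(1-b)^2 .$$

The next inequality is the main step. Put $R=\sqrt n/\log n$.

**Proposition 3.4.** *Fix $a,b,\epsilon>0$. Typically, for all $|\sigma|\le|1-a|$ and all $u\perp x^*$ with $u\ge-ax^*$ and $\|u\|\le R$,*

$$\langle s_b,u\rangle+CR\operatorname{dist}(u,\sigma p+\tilde L)\ \ge\ \frac{\lambda b}{2a}\sigma^2-\frac a{2\lambda b}(1-b)^2-\epsilon+c\frac{\|u\|^3}{\sqrt n}. \tag{6}$$

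*Proof.* By Lemma 3.1, it suffices to bound the failure probability by $O(e^{-c\log^2n})$ under $\mathbb Q$, conditional on $B$ and $(X,S,v)$. We discard events of this probability without further comment.

*Step 1: Gaussian representation.* Represent $x^*,s^*$ by (4). Given these vectors, the triple $(\tilde L\cap W,\ p/\|p\|,\ q/\|q\|)$ has an $O(W)$-invariant law, and $O(W)$ acts transitively on such triples. We may therefore take

$$\tilde L\cap W=\ker G,\qquad p\propto G^\dagger h_0,\qquad q\propto\Pi_{\ker G}\,g_0,$$

where $G:W\to\mathbb R^{m-1}$, $h_0\in\mathbb R^{m-1}$ and $g_0\in\mathbb R^n$ are independent standard Gaussians. Set

$$\omega=\frac{\sigma\|p\|}{\|G^\dagger h_0\|},\qquad\kappa=\frac{(1-b)\sqrt m\,\|q\|}{\|\Pi_{\ker G}\,g_0\|}.$$

The squared denominators have laws $\chi^2_{m-1}/\chi^2_d$ and $\chi^2_{d-1}$. Hence

$$\omega^2=\sigma^2/\alpha+o(1),\qquad\kappa^2=\alpha(1-b)^2+o(1).$$

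We also have $\|G\|,\|g_0\|\le C\sqrt n$ and $|\langle g_0,p\rangle|\le\log n$.

Write $P=\Pi_W$ and $D=\operatorname{dist}(u,\sigma p+\tilde L)$. The component of $Pu$ orthogonal to $\ker G$ is at distance $D$ from $\sigma p$. It follows that

$$\|GPu-\omega h_0\|\le C\sqrt n\,D,\qquad\Big|\frac\kappa{\sqrt m}\langle g_0,Pu\rangle-(1-b)\langle q,u\rangle\Big|\le CD+o(1).$$

For a small fixed $\delta>0$, define

$$\ell=\|u\|,\qquad\bar\ell=\max(\ell,\log^2n),\qquad\eta_*=\frac{\alpha\lambda b}a,\qquad\eta=(1-\delta)\eta_*,\qquad\tau=\eta\bar\ell .$$

Since $\tau\le CR$, inequality (6) follows if we prove

$$\frac\tau{\sqrt m}\|GPu-\omega h_0\|+\frac\kappa{\sqrt m}\langle g_0,Pu\rangle+b\langle s^*,u\rangle\ \ge\ \frac{\eta_*\omega^2}2-\frac{\kappa^2}{2\eta_*}-\frac\epsilon2+\frac{c\ell^3}{\sqrt n} \tag{7}$$

simultaneously for all admissible $u$ and all $(\omega,\kappa)$ in a fixed large square. This uniformity allows us to ignore the dependence of $\omega,\kappa$ on $G$.

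*Step 2: comparison.* Condition on $\gamma,g_0,h_0$. Apply Lemma 2.3 with index $(u,\omega,\kappa)$ and $w=\tau Pu/\sqrt m$, and let $g_1\in\mathbb R^n$, $h_1\in\mathbb R^{m-1}$ be the new Gaussian vectors. Put

$$\tilde\tau=\sqrt{\tau^2+\kappa^2},\qquad g=(\tau g_1-\kappa g_0)/\tilde\tau .$$

It is enough to prove (7), with strict inequality, when its left side is replaced by

$$\Lambda=\frac\tau{\sqrt m}\big\|\|Pu\|h_1-\omega h_0\big\|-\frac{\tilde\tau}{\sqrt m}\langle g,Pu\rangle+b\langle s^*,u\rangle .$$

*Step 3: concentration.* For independent standard normals $Z,Z'$, let $\varphi(\theta)=\mathbb E(Z-|Z'|/\theta)_+^2$, with $\varphi(0)=0$. Its derivative is

$$\varphi'(\theta)=2\sqrt{2/\pi}\int_0^\infty e^{-\theta^2t^2/2}\,t\,\mathbb E(Z-t)_+\,dt .$$

Thus $\varphi$ is Lipschitz, and $\varphi(\theta)\sim c_0\theta$ as $\theta\to0$, for some $c_0>0$.

Consider all vectors $g=g_0\cos\phi+g_1\sin\phi$ and $h=h_0\cos\phi+h_1\sin\phi$, and all $\theta\in(0,1]$. Uniformly over these, and up to errors $O(\sqrt n\log n)$,

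$$\begin{gathered}\|g\|^2=n,\qquad\|g_B\|^2=\|h\|^2=m,\\ \sum_{i\in B}\Big(-g_i-\frac{|\gamma_i|}\theta\Big)_+^2=m\varphi(\theta),\qquad\sum_{i\in N}\Big(g_i-\frac{|\gamma_i|}\theta\Big)_+^2=d\varphi(\theta).\end{gathered} \tag{8}$$

Indeed, Bernstein's inequality gives (8) on a grid of mesh $1/n$ in $(\phi,\theta)$. It extends off the grid because the sums are $O(n)$-Lipschitz in $\phi$ and monotone in $\theta$.

*Step 4: the sign constraints.* We have $\langle s^*,u\rangle\ge0$ and $\|u-Pu\|=\langle s^*,u\rangle/S$. Replacing $Pu$ by $u$ therefore changes $\Lambda$ by at most $C\tilde\tau\langle s^*,u\rangle/S$, which is at most $C\langle s^*,u\rangle/\log n$. We absorb this error by replacing $b$ with $b'=b-C/\log n$.

For $u\ne0$, let $\bar u=\sqrt m\,u/\ell$ and

$$\theta_1=\frac{\ell\,\|\gamma_B\|}{\sqrt m\,aX},\qquad\theta_2=\frac{\tilde\tau\,\|\gamma_N\|}{\sqrt m\,b'S}.$$

Both are $O(1/\log n)$. The constraints on $u$ say that $\bar u_i\ge-|\gamma_i|/\theta_1$ on $B$ and $\bar u_i\ge0$ on $N$.

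Let $g'_i=g_i$ on $B$ and $g'_i=g_i-|\gamma_i|/\theta_2$ on $N$. The last two terms of $\Lambda$ have become $-\tilde\tau\ell\langle g',\bar u\rangle/m$. Maximising coordinate by coordinate,

$$2\langle g',\bar u\rangle-\|\bar u\|^2\le\|g_B\|^2-\sum_{i\in B}\Big(-g_i-\frac{|\gamma_i|}{\theta_1}\Big)_+^2+\sum_{i\in N}\Big(g_i-\frac{|\gamma_i|}{\theta_2}\Big)_+^2 .$$

Since $\|\bar u\|^2=m$, the estimates (8) give

$$\Lambda\ \ge\ \Big[\tau\sqrt{\ell^2+\omega^2}-\tilde\tau\ell\Big]+\frac{\tilde\tau\ell}2\Big(\varphi(\theta_1)-\frac{\varphi(\theta_2)}\alpha\Big)-C\tilde\tau(\ell+1)\frac{\log n}{\sqrt n}. \tag{9}$$

This also holds for $u=0$.

*Step 5: conclusion.* With $\tau$ held fixed, the square bracket in (9) is nonincreasing in $\ell$, because $\tilde\tau\ge\tau$. It is thus at least its value at $\bar\ell$, which is

$$\frac{\eta\omega^2}2-\frac{\kappa^2}{2\eta}+O(\bar\ell^{-2}).$$

For small $\delta$, replacing $\eta$ by $\eta_*$ here costs at most $\epsilon/4$.

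If $\ell\le\log^2n$, the other terms of (9) and $\ell^3/\sqrt n$ are all $o(1)$, and we are done. Otherwise $\tilde\tau\sim\eta\ell$, and the choice of $\eta_*$ gives

$$\theta_1\sim\frac\ell{aX},\qquad\frac{\theta_2}\alpha\sim(1-\delta)\frac\ell{aX}.$$

The second term of (9) is then at least $2c\ell^3/\sqrt n$ for some $c>0$. The third is $O(\ell^3/(\sqrt n\log n))$. This proves the required bound on $\Lambda$. □

Duality now turns this one-sided bound into a formula for the DRS step.

**Proposition 3.5.** *Fix $y=(a,b)\in(0,\infty)^2$. Typically, the sliced programs have optimal solutions $x,s$, and the point $w=x-\rho s$ satisfies*

$$\|w-\iota(y)\|\le Cn^{1/6},\qquad\big\|n(Tw-w)-\iota(f(y))\big\|=o_{\mathbb P}(\sqrt n), \tag{10}$$

*uniformly for $\rho$ in compact subsets of $(0,\infty)$.*

*Proof.* *The value.* Let $x$ be feasible for the sliced primal, and put $u=x-ax^*$. Then $u\in(1-a)p+\tilde L$, and the cost of $x$ is $\langle s_b,u\rangle$. If $\|u\|\le R$, inequality (6) shows that this cost is at least

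$$\Phi(a,b)-\epsilon+c\|u\|^3/\sqrt n. \tag{11}$$

If $\|u\|>R$, apply (6) to $Ru/\|u\|$ with $\sigma=(1-a)R/\|u\|$. The cost is then at least $cR^3/\sqrt n-C$, which tends to infinity.

In the same way, (6) with $\sigma=0$ shows that every nonzero $u\in\tilde L\cap\mathbb R^n_+$ has positive cost. So the sliced dual is feasible. By symmetry, the sliced primal is feasible, and the dual value is at least $-\Phi(a,b)-\epsilon$.

The two values sum to zero. Hence the primal value $\Phi_n(a,b)$ is within $\epsilon$ of $\Phi(a,b)$. By (11), optimal solutions satisfy $\|x-ax^*\|\le Cn^{1/6}$, and likewise $\|s-bs^*\|\le Cn^{1/6}$. As $\epsilon$ was arbitrary, $\Phi_n(a,b)=\Phi(a,b)+o_{\mathbb P}(1)$.

*The derivatives.* The primal feasible set does not depend on $b$. So for fixed small $\delta>0$,

$$\Phi_n(a,b\pm\delta)\le\Phi_n(a,b)\pm\delta\langle s^*-q,x\rangle .$$

Let $n\to\infty$ and then $\delta\to0$. Together with the symmetric argument, this gives

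$$\langle s^*-q,x\rangle=\partial_b\Phi+o_{\mathbb P}(1),\qquad\langle x^*-p,s\rangle=-\partial_a\Phi+o_{\mathbb P}(1).$$

*The step.* By feasibility, $x-x^*\in L+\mu s^*$ and $s-s^*\in L^\perp+\nu x^*$ for some $\mu,\nu$. Take the inner product of $x-x^*$ with $s^*-q-\nu_0x^*\in L^\perp$. Using Lemma 3.3, we obtain

$$\mu S^2=\langle s^*-q,x\rangle+\nu_0X^2(1-a)=\partial_bF+o_{\mathbb P}(1).$$

Symmetrically,

$$\nu X^2=\langle x^*-p,s\rangle+\mu_0S^2(1-b)=-\partial_aF+o_{\mathbb P}(1).$$

Complementarity gives $w_+=x$ and $w_-=\rho s$. So by (1),

$$Tw-w=\rho\,\Pi_L(s-s^*)-\Pi_{L^\perp}(x-x^*)=\rho\nu(x^*-\hat x)-\mu(s^*-\hat s).$$

Since $\mu,\nu=O(1/n)$, we get $n(Tw-w)=\iota(n\rho\nu,\,n\mu/\rho)+O(1)$. This proves (10). □

### 3.3. Proof of Theorem 1.1

Part (iii) is Lemma 3.2. Note that $\|z^*\|\asymp\sqrt n$ on $\mathcal K$.

*Part (i).* Suppose it fails. By tightness, Proposition 3.5 and a diagonal argument, we can select a deterministic sequence of instances, step sizes and starting points with three properties:

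- the error in (i) stays bounded away from zero;
- the parameters $\vartheta$ and the starting points $y(0)$ converge;
- at every rational $y\in(0,\infty)^2$, there are points $w$ for which both errors in (10) are $o(\sqrt n)$.

Let $f$ and $y(t)$ now denote the limiting field and solution. Both the flow and $T$ are nonexpansive. At the cost of an arbitrarily small error, we may therefore assume that $y(0)\in(0,\infty)^2$.

Fix a horizon $t_1$ and a small $h>0$. For $0\le j\le t_1/h$, choose a rational point $y_j$ within $h^2$ of $y(jh)$, and let $w_j$ be the corresponding point of (10). The field is smooth near the curve, so

$$|y_j-hf(y_j)-y_{j-1}|\le Ch^2,$$

with $C$ independent of $h$. Put $H=hn$. Since $w_j=J_H\big(w_j+H(w_j-Tw_j)\big)$,

$$\|J_Hw_{j-1}-w_j\|\le\|w_{j-1}-w_j+H(Tw_j-w_j)\|\le(Ch^2+o(1))\sqrt n .$$

Summing gives $\|J_H^jw_0-w_j\|\le(Ch+o(1))\sqrt n$.

Next, (10) gives $\|w_0-Tw_0\|\le C/\sqrt n$. For $k\le t_1n$ and $j=\lfloor k/H\rfloor$, Lemma 2.1 then yields $\|T^kw_0-J_H^jw_0\|\le(C\sqrt h+o(1))\sqrt n$. Combining these bounds,

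$$\max_{k\le t_1n}\|z^k-\iota(y(k/n))\|\le(C\sqrt h+o(1))\sqrt n .$$

By Lemma 2.2, the same holds when $y$ is computed from the parameters of the $n$th instance. For $k>t_1n$, both the iterate and the embedded curve remain within $(|y(t_1)-\mathbf 1|+C\sqrt h+o(1))\sqrt n$ of $z^*$. Taking $t_1$ large and then $h$ small gives a contradiction.

*Part (ii).* Let $z=z^{k_0}$. Then $\|z\|\le C\sqrt n$, and $\|z-Tz\|\le C\sqrt n/\log^3n$ by (3). Write $z_+=ax^*+u$ with $u\perp x^*$. We have $0\le a\le a_0$ for a constant $a_0$, and hence $u\ge-a_0x^*$.

Projecting (1) onto $L^\perp$ gives $\|\Pi_{L^\perp}z_+-\hat x\|\le\|z-Tz\|$. Consequently

$$\|\Pi_{L^\perp}u\|\le D:=C\sqrt n/\log^3n .$$

It follows that

$$\langle s^*,u\rangle=\langle s^*,\Pi_{L^\perp}u\rangle+\langle\hat s,u\rangle\le C\sqrt n\,D .$$

Also $|\langle u,\Pi_Lx^*\rangle|=|\langle u,\hat x\rangle|\le D$. So $u$ is within $2D$ of $L\cap x^{*\perp}\subset\tilde L$.

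If $\|u\|>R$, apply Proposition 3.4 to $Ru/\|u\|$, with $(a,b,\epsilon)=(a_0,1,1)$ and $\sigma=0$. This gives

$$C\sqrt n\,D\,R/\|u\|\ \ge\ cR^3/\sqrt n-1 .$$

In either case, $\|u\|\le C\sqrt n/\log n$. The same argument applies to $z_-/\rho$ by symmetry. The events used do not depend on $z^0$ or $\rho$. □

## 4. Convergence Rate Interpretation

*Proof of Theorem 1.2.* (i) Define

$$e(t)=\max\big\{|y(t)-\mathbf 1|/|\mathbf 1|\ :\ y(0)\ge0,\ |y(0)-\mathbf 1|\le|\mathbf 1|\big\}.$$

By Lemma 2.2 and compactness, $e$ is continuous in $(t,\vartheta)$ and decreases strictly from $1$ to $0$. So the solution $t_\epsilon(\vartheta)$ of $e(t)=\epsilon$ is positive and continuous in $\vartheta$.

Projection onto the quadrant does not increase the distance to $z^*$. Theorem 1.1(i) and (ii) therefore show that the worst relative error at iteration $k$ is $e(k/n)+o_{\mathbb P}(1)$, uniformly in $k$. Hence

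$$k_\epsilon(\rho)/n=t_\epsilon(\vartheta)+o_{\mathbb P}(1), \tag{12}$$

uniformly for $\rho\in[1/C,C]$. The claim follows from Theorem 1.1(iii). For the count from $z^0=0$, use only the curve starting at the origin.

(ii) The Jacobian of $f$ at $\mathbf 1$ is $-nM$, where

$$M=\begin{pmatrix}\rho\lambda/X^2&-\rho v/X^2\\ v/(\rho S^2)&1/(\rho\lambda S^2)\end{pmatrix},\qquad\operatorname{tr}M=\frac{2\cosh\chi}{XS},\qquad\det M=\frac{1+v^2}{(XS)^2}.$$

Thus $\Gamma$ is the least real part of an eigenvalue of $M$, and $n\Gamma$ is a positive continuous function of $\vartheta$. By (12) and tightness, it suffices to show that $n\Gamma t_\epsilon/\log(1/\epsilon)\to1$ as $\epsilon\to0$, locally uniformly in $\vartheta$.

Fix a parameter value and a small $\delta>0$. In a suitable Euclidean norm, solutions near $\mathbf 1$ approach it at rate at least $n\Gamma-\delta$. All the curves in the definition of $e$ enter this neighbourhood within a bounded time. This gives the upper bound on $t_\epsilon$.

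For the lower bound there are two cases. If the eigenvalues have equal real parts, the norm can be chosen so that the rate is also at most $n\Gamma+\delta$. If they are real and distinct, use eigencoordinates $(y_1,y_2)$ centred at $\mathbf 1$, with $y_1$ the slower one. Near $\mathbf 1$ the cone $|y_2|\le|y_1|$ is forward invariant, and on it $|y_1|$ decays at rate at most $n\Gamma+\delta$.

These estimates persist, with $2\delta$ in place of $\delta$, at nearby parameter values. Compactness gives the uniformity.

(iii) We have $\Gamma\le\sqrt{\det M}$, with equality exactly when the eigenvalues coincide, that is, when $\sinh\chi=\pm v$. This gives the stated step sizes. By Theorem 1.1(iii),

$$\sqrt{md}\,\max_\rho\Gamma(\rho)=\frac{\sqrt{md}\,\sqrt{1+v^2}}{XS}\Rightarrow U_1U_2\cos\Theta .$$

Now $U_1\cos\Theta$ has the law of $|Z|$, where $Z$ is a standard normal independent of $U_2$. The characteristic function of $ZU_2$ is $\mathbb Ee^{-t^2U_2^2/2}=1/(1+t^2)$. So $ZU_2$ is a standard Laplace variable, and $|Z|U_2\sim\mathrm{Exp}(1)$. □

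### 4.1. Extrapolating the transient

Theorem 1.1 says that DRS finds the directions of $x^*$ and $s^*$ long before it finds their lengths. The lengths can instead be inferred from an arbitrarily small fraction of the transient.

**Proposition 4.1.** *Fix $\rho,\delta,\epsilon>0$, and run DRS from $0$ for $k_1=\lfloor\delta n\rfloor$ iterations. There is a rule which computes three scalars $c_+,c_-,\bar v$ from the norms $\|z^k_\pm\|$, $k\le k_1$, with the following property. For large $n$, with probability at least $1-\epsilon$,*

$$\|c_+z_+^{k_1}-x^*\|\le\epsilon\|x^*\|,\qquad\|c_-z_-^{k_1}-s^*\|\le\epsilon\|s^*\|,\qquad|\bar v-v|\le\epsilon .$$

*Proof.* By Theorem 1.1, the pairs $(\|z_+^k\|,\|z_-^k\|/\rho)/\sqrt n$ approximate the curve $(\mathsf a,\mathsf b)=(\xi a,\zeta b)$ uniformly on $[0,\delta]$. Fix $\alpha$ at its limit. We claim that this curve determines $(\xi,\zeta,v)$.

In these coordinates, $\dot{\mathsf a}=-\rho\,\partial_{\mathsf a}F$ and $\dot{\mathsf b}=\rho^{-1}\partial_{\mathsf b}F$, where

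$$F=\frac{\sqrt\alpha\,\mathsf b}{2\mathsf a}-\frac{\mathsf a}{2\sqrt\alpha\,\mathsf b}+c_1\mathsf a+c_2\mathsf b+c_3\mathsf a\mathsf b-v .$$

Here $c_1,c_2,c_3$ are constants, and $c_1=1/(\sqrt\alpha\,\zeta)+v/\xi$. The curve therefore determines the functions $c_1+c_3\mathsf b(t)$ and $c_2+c_3\mathsf a(t)$. As $\mathsf b$ is not constant, it determines $c_1,c_2,c_3$, and hence the vector field. The unique zero of this field is $(\xi,\zeta)$, and $v$ is then recovered from $c_1$.

Choose $\mathcal K$ with probability at least $1-\epsilon/2$. The map from $\mathcal K$ to curves is continuous and injective, so its inverse is uniformly continuous. The point $(\bar\xi,\bar\zeta,\bar v)\in\mathcal K$ whose curve best fits the observations in the uniform norm is thus a consistent estimate on $\mathcal K$.

Finally, $a(\delta)$ and $b(\delta)$ are bounded away from zero on $\mathcal K$. It suffices to rescale $z_+^{k_1}$ and $z_-^{k_1}$ to the lengths $\bar\xi\sqrt n$ and $\bar\zeta\sqrt n$. □

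## 5. Further Work

Our limits take $n\to\infty$ before $\epsilon\to0$. They do not locate the accuracy at which the rate $\Gamma$ gives way to the local rate, nor the iteration at which the last sign becomes correct. The regime $m/n\to0$ is also not covered. It would be interesting to know whether random semidefinite programs lead to the same planar system, since the orthant enters the main estimate through the function $\varphi$, whose slope $c_0$ cancels from the answer.

## A. Proofs

*Lemma 2.1.* Let $e_{j,k}=\|J_H^jw-T^kw\|$. Nonexpansiveness gives $e_{0,k}\le k\|w-Tw\|$ and $e_{j,0}\le jH\|w-Tw\|$. The identity $(1+H)J_H^jw=J_H^{j-1}w+H\,TJ_H^jw$ and convexity give

$$e_{j,k}^2\le\frac1{1+H}\,e_{j-1,k}^2+\frac H{1+H}\,e_{j,k-1}^2 .$$

The array $(k-jH)^2+jH(1+H)$ satisfies this recursion with equality. The result follows by induction. □

*Lemma 2.2.* We have $\partial_a^2F=\lambda b/a^3>0$ and $\partial_b^2F=-a/(\lambda b^3)<0$. So $-f$ is strongly monotone, for the inner product of $|\cdot|$, on each compact rectangle in $(0,\infty)^2$. Since $f(\mathbf 1)=0$, solutions are bounded, and the distance between distinct solutions decreases strictly.

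On bounded sets, the inequality of arithmetic and geometric means gives

$$-\partial_aF=\frac12\Big(\frac{\lambda b}{a^2}+\frac1{\lambda b}\Big)+O(1)\ge\frac1a-O(1).$$

Similarly, $\partial_bF\ge1/b-O(1)$. Hence $a(t)\ge\min\big(\sqrt{a(0)^2+ct},\,c\big)$, and likewise for $b(t)$. Solutions from interior points therefore exist for all time and stay in a compact rectangle. By strong monotonicity they converge to $\mathbf 1$.

For a boundary starting point, take interior points converging to it. Their solutions converge uniformly, by nonexpansiveness. The limit obeys the same lower bounds, so it solves (2) for $t>0$. Monotonicity gives uniqueness. Joint continuity is standard for interior starting points, and extends to the boundary by nonexpansiveness. □

*Lemma 2.3.* Gordon's inequality (Gordon, 1985) concerns two finite centred Gaussian arrays $Y_{i,u}$ and $Y'_{i,u}$. Suppose that their covariances agree within each row $i$, and that those of $Y$ are at least those of $Y'$ between different rows. Then, for arbitrary offsets $c_{i,u}$, the variable $\min_i\max_u(Y_{i,u}+c_{i,u})$ stochastically dominates the corresponding variable for $Y'$. This extends to continuous processes on compact index sets by approximation.

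For unit vectors $u$ and an independent standard normal $Z$, take

$$Y_{i,u}=\langle u,Gw_i\rangle+Z\|w_i\|,\qquad Y'_{i,u}=\|w_i\|\langle u,h\rangle-\langle g,w_i\rangle,\qquad c_{i,u}=\psi_i-\langle u,e_i\rangle .$$

The difference of covariances is $(1-\langle u,u'\rangle)(\|w_i\|\|w_j\|-\langle w_i,w_j\rangle)$. It is nonnegative, and vanishes when $i=j$. Restricting to the event $Z\le0$ gives the factor $2$. □

*Lemma 3.2.* By the proof of Lemma 3.1, we may compute $(X,S,v)$ for the basic solutions of a fixed basis $B$, without conditioning. Take

$$L=\ker A,\qquad\hat x=A^\dagger h/\|A^\dagger h\|,\qquad\hat s=\Pi_Lg/\|\Pi_Lg\|,$$

with $A\in\mathbb R^{m\times n}$, $h$ and $g$ independent standard Gaussians. Let $x=A_B^{-1}h$ and $y=A_B^{-\top}g_B$. Put $r_1=\|x\|$, $r_2=\|y\|$ and $w=\langle g_B,x\rangle$.

The basic solutions are $x/\|A^\dagger h\|$ and $(g_N-A_N^\top y)/\|\Pi_Lg\|$. In probability,

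$$\|A^\dagger h\|^2\sim m/d,\qquad\|\Pi_Lg\|^2\sim d,\qquad\|g_N-A_N^\top y\|^2\sim d(1+r_2^2).$$

Moreover, $\langle\Pi_Lg,x\rangle=w-\langle g,A^\dagger h\rangle=w+O_{\mathbb P}(1)$.

Each $r_i^2$ has law $\chi_m^2/\chi_1^2$, and $w/r_1$ is standard normal. Hence $(r_1,r_2,w)/\sqrt m$ is tight in $(0,\infty)^2\times\mathbb R$. It differs from $(X/\sqrt d,S/\sqrt m,v)$ by $o_{\mathbb P}(1)$.

The density of $(A_B,x,y)$ is proportional to

$$\det(A_B)^2\exp\big(-\tfrac12(\|A_B\|_F^2+\|A_Bx\|^2+\|A_B^\top y\|^2)\big).$$

Rotate so that $x=r_1e_1$ and $y=r_2e_1$. The corner entry of $A_B$ is then $w/(r_1r_2)$. Under the Gaussian weight, the other entries are independent and centred. Their variances are $(1+r_1^2)^{-1}$ in the first column, $(1+r_2^2)^{-1}$ in the first row, and $1$ elsewhere.

Expand the determinant over permutations and integrate out these entries. The density of $(r_1,r_2,w)$ is then proportional to

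$$\frac1{r_1r_2}\Big[\frac{w^2}{r_1^2r_2^2}+\frac{m-1}{(1+r_1^2)(1+r_2^2)}\Big]\exp\Big(-\frac{w^2(1+r_1^2+r_2^2)}{2r_1^2r_2^2}\Big)\prod_{i=1}^2(1+r_i^{-2})^{-\frac{m-1}2}.$$

Substitute $(r_1,r_2,w)=\sqrt m\,(u_1,u_2,t)$ and multiply by $m^2$. The result converges locally uniformly to

$$\frac{1+t^2}{(u_1u_2)^3}\exp\Big(-\frac{1+t^2}2\big(u_1^{-2}+u_2^{-2}\big)\Big).$$

With tightness, this identifies the limit law. In the variables $U_i=\sqrt{1+t^2}/u_i$ and $\Theta=\arctan t$, its density is proportional to $U_1e^{-U_1^2/2}\,U_2e^{-U_2^2/2}$. □

*Lemma 3.3.* Let $L_0=L\cap x^{*\perp}$ and $s'=s^*-\Pi_{L_0}s^*$. Then $\tilde L=L_0\oplus\mathbb Rs'$ orthogonally, and $S^2-1\le\|s'\|^2\le S^2$. Put

$$p_0=x^*-\frac{X^2}{X^2-1}\Pi_Lx^*=\hat x-\frac{\Pi_Lx^*}{X^2-1}.$$

This vector is orthogonal to $x^*$ and to $L_0$, and

$$\langle p_0,s'\rangle=\langle p_0,s^*\rangle=-\frac{vX^2}{X^2-1}.$$

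Take $\mu_0=\langle p_0,s'\rangle/\|s'\|^2$ and $p=p_0-\mu_0s'$. Then $p\in\tilde L^\perp\cap W$ and $x^*-p\in L+\mu_0s^*$. On $\mathcal K$ we have $\mu_0S^2=-v+O(1/n)$ and $\|p-\hat x\|=O(n^{-1/2})$.

Two choices of $p$ would differ by a vector lying both in $(L+\mathbb Rs^*)\cap x^{*\perp}=\tilde L$ and in $\tilde L^\perp$. So $p$ is unique. Since $s^*\notin L$, the scalar $\mu_0$ is unique too. The statements about $q$ and $\nu_0$ follow by symmetry. □
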